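# THE COST OF RANDOM CHOICE IN SUBSPACES OF $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a subspace of $L_1$ of dimension $n\ge2$. We show that the number of independent random points needed to recover the norm of $X$ within $1\pm\varepsilon$, after the best change of density, is of order $w(X)^2\varepsilon^{-2}$, up to an additive term of order $n\log n$. Here $w(X)$ is the least Gaussian width of a linear image of the unit ball of $X$ that contains the Euclidean ball. For $\varepsilon\le c(\log n)^{-1/2}$ the additive term can be dropped. In that range, the worst cost per dimension among the subspaces of $X$ is of order $K(X)^2\varepsilon^{-2}$, where $K(X)$ is the $K$-convexity constant. The main tool is a converse to the Gaussian comparison theorem: on every bounded convex set, the processes $\sum g_ix_i$ and $\sum g_i|x_i|$ have equivalent expected suprema.

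## 1. Introduction

Let $X$ be an $n$-dimensional subspace of the real space $L_1(\mu)$, with unit ball $B_X$. A *density* is a function $\rho\ge0$ with $\int\rho\,d\mu=1$ such that the elements of $X$ vanish a.e. on $\{\rho=0\}$. Given independent points $t_1,\dots,t_N$ of law $\rho\,d\mu$, put

$$A_N=\sup_{x\in B_X}\Big|\frac1N\sum_{i\le N}\frac{|x(t_i)|}{\rho(t_i)}-\|x\|_1\Big|.$$

When $A_N\le\varepsilon$, evaluation at these points embeds $X$ almost isometrically into $\ell_1^N$. We study the following problem.

(∗) Given $X$ and $\varepsilon$, determine the least $N=R(X,\varepsilon)$ for which some density satisfies $P(A_N\le\varepsilon)\ge0.99$.

Independent sampling was applied to general subspaces of $L_1$ by Schechtman [12], and then by Bourgain, Lindenstrauss and Milman [1], who reached bounds nearly linear in $n$. By repeated random halving, Talagrand [13] embedded $X$ with distortion $1+\varepsilon$ into $\ell_1^N$ for

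$$N\le CK(X)^2\varepsilon^{-2}n,\tag{1}$$

and asked whether the $K$-convexity constant $K(X)$ is needed. Throughout, $C$ and $c$ are positive universal constants whose values may change, and $\asymp$ means equivalence up to such constants. Pisier [10] proved that $K(X)\le C(\log n)^{1/2}$. Cohen and Peng [2] used Talagrand's estimate and the density of Lewis [6] to obtain

$$R(X,\varepsilon)\le C\varepsilon^{-2}n\log n.\tag{2}$$

See [3] for related results. Recently Reis and Rothvoss [11] removed $K(X)$ from (1), by a selection of coordinates that is not independent. For independent points, (2) is sharp when $X=\ell_1^n$. This leaves the question of what governs $R(X,\varepsilon)$ for an individual space.

For a nonnegative quadratic form $q$ on $X$, let $G_q$ be the centered Gaussian linear functional with $EG_q(x)^2=q(x)$. Set

$$W(q)=E\sup_{x\in B_X}G_q(x),\qquad w(X)=\inf\{W(q):\ q(x)\ge\|x\|_1^2\text{ for all }x\in X\}.$$

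The definition gives $w(Y)\le d(X,Y)\,w(X)$, where $d$ is the Banach–Mazur distance. We also have

$$c\sqrt n\le w(X)\le CK(X)\sqrt n.\tag{3}$$

The first inequality holds because $B_X\supset\{q\le1\}$. The second is a restatement of [13, Proposition 2].

**Theorem 1.** *For every subspace $X$ of $L_1$ of dimension $n\ge2$ and every $0<\varepsilon\le\frac12$,*

$$c\,\frac{w(X)^2}{\varepsilon^2}-Cn\log n\ \le\ R(X,\varepsilon)\ \le\ C\,\frac{w(X)^2}{\varepsilon^2}+Cn\log n.\tag{4}$$

*In particular, $R(X,\varepsilon)\asymp w(X)^2\varepsilon^{-2}$ if $\varepsilon\le c\,w(X)(n\log n)^{-1/2}$, and so for every $X$ if $\varepsilon\le c(\log n)^{-1/2}$.*

The upper bound contains (2), and the lower bound holds for every choice of density. In the stated range, the order of $R(X,\varepsilon)$ therefore depends only on the normed space $X$, and not on how it sits in $L_1$. For random choice, Talagrand's question has the following answer.

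**Corollary.** *If $\dim X=n\ge2$ and $\varepsilon\le c(\log n)^{-1/2}$, then*

$$\max_{Y\subset X,\ \dim Y\ge2}\ \frac{R(Y,\varepsilon)}{\dim Y}\asymp\frac{K(X)^2}{\varepsilon^2}.$$

The upper estimates of [13] start by using a comparison theorem to erase the absolute values in a process such as $\sum g_i|x_i|$, where the $g_i$ are independent $N(0,1)$ variables. On an arbitrary index set this step can lose everything, as $\{-1,1\}^M$ shows. Our second result is that on a convex set it loses only a constant.

**Theorem 2.** *For every bounded convex set $T\subset\mathbb R^M$,*

$$E\sup_{x\in T}\sum_{i\le M}g_i|x_i|\ \le\ E\sup_{x\in T}\sum_{i\le M}g_ix_i\ \le\ C\,E\sup_{x\in T}\sum_{i\le M}g_i|x_i|.$$

The first inequality is a case of the Sudakov–Fernique theorem. The second, which is the new one, requires no symmetry or smoothness of $T$.

## 2. A converse to the comparison theorem

In this section $\|\cdot\|$ is the Euclidean norm, $B(t,d)$ is the closed ball, and $|x|=(|x_i|)_{i\le M}$. For a nonempty bounded set $S$, put

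$$G(S)=E\sup_{x\in S}\sum g_ix_i,\qquad F(S)=E\sup_{x\in\operatorname{conv}S}\sum g_i|x_i|.$$

Both functionals are nonnegative and increasing. Moreover,

$$G\big(\tfrac12(S+S')\big)=\tfrac12\big(G(S)+G(S')\big).\tag{5}$$

We use the greedy partition from Talagrand's proof of the majorizing measure theorem [14, Chapter 2]. The difficulty is that pieces which are far apart may have the same absolute values. We separate them by averaging in pairs. By (5), this costs nothing for $G$, so it can be repeated at any number of scales.

Two standard estimates are needed. First, if $S\subset B(t,d)$ is the union of nonempty sets $S_1,\dots,S_m$, then for some $l$,

$$G(S)\le G(S_l)+4d\sqrt{\log(l+1)}.\tag{6}$$

Indeed, let $a=\max_l\big(G(S_l)+2d\sqrt{\log(l+1)}\big)$. By Gaussian concentration, $\sup_{x\in S_l}\sum g_i(x_i-t_i)$ exceeds $a+du$ with probability at most $(l+1)^{-2}e^{-u^2/2}$. Summing over $l$ and integrating gives $G(S)\le a+d\sqrt{\pi/2}$, and (6) follows.

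Second, Sudakov's minoration combined with concentration [14, §2.4] gives a universal $L\ge1$ with the following property. If $s_1,\dots,s_m$ have mutual distances at least $\alpha$ and $\emptyset\ne S_l\subset B(s_l,\sigma)$, then

$$G\Big(\bigcup_lS_l\Big)\ge\Big(\frac\alpha L-L\sigma\Big)\sqrt{\log m}+\min_lG(S_l).\tag{7}$$

**Lemma 1.** *Suppose that $t_1,\dots,t_m\in\mathbb R^M$ have mutual distances at least $\alpha$. Then at least $\sqrt m$ of the vectors $|\frac12(t_l+t_{l'})|$, where $l=l'$ is allowed, have mutual distances at least $\alpha/6$.*

*Proof.* For real numbers $x,y,z$,

$$|x-y|\le\big||x+z|-|y+z|\big|+2\big||x|-|z|\big|+2\big||y|-|z|\big|.\tag{8}$$

To see this, assume $z\ge0$. Write $x=\sigma z+e$ and $y=\sigma'z+e'$, where $\sigma,\sigma'\in\{-1,1\}$ are signs of $x,y$. Then $|e|=||x|-z|$ and $|e'|=||y|-z|$. The numbers $|x+z|$ and $|y+z|$ are within $|e|$ and $|e'|$ of $(1+\sigma)z$ and $(1+\sigma')z$. Hence

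$$|\sigma-\sigma'|z\le\big||x+z|-|y+z|\big|+|e|+|e'|,$$

and (8) follows from $|x-y|\le|\sigma-\sigma'|z+|e|+|e'|$.

Choose a maximal subfamily of the $|t_l|$ with mutual distances at least $\alpha/6$. If it has at least $\sqrt m$ members, we are done. Otherwise one member $|z|$, with $z=t_{l_0}$, satisfies $\||t_l|-|z|\|<\alpha/6$ for more than $\sqrt m$ indices $l$. For two distinct such indices, (8) gives

$$\alpha\le\big\||t_l+z|-|t_{l'}+z|\big\|+\tfrac23\alpha.$$

So the vectors $|\frac12(t_l+z)|$ have the required separation. ∎

Fix $r=12L^2$ and $c_0=1/(17L)$.

**Proposition 1.** *Suppose that $t_1,\dots,t_m$ have mutual distances at least $\alpha$, and that $\emptyset\ne H_l\subset S\cap B(t_l,\alpha/r)$. Then*

$$F(S)\ge c_0\alpha\sqrt{\log m}+\min_{l,l'}F\big(\tfrac12(H_l+H_{l'})\big).$$

*Proof.* The convex hull of $\frac12(H_l+H_{l'})$ is contained in $\operatorname{conv}S$. Its image under $x\mapsto|x|$ lies within $\alpha/r$ of $|\frac12(t_l+t_{l'})|$. Apply (7) to these images, for the pairs supplied by Lemma 1. The first term on the right of (7) is at least $(\alpha/12L)\sqrt{\frac12\log m}$. ∎

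*Proof of Theorem 2.* It suffices to prove $G(S)\le CF(S)$ for finite $S$. Fix $M$ and $\eta>0$. Put $d_j=r^{-j}$ for $j\in\mathbb Z$, and $C_1=16r/c_0$. We claim that every nonempty finite set $S$ contained in a ball of radius $d_k$ satisfies

$$G(S)\le C_1F(S)+32d_k+\eta.\tag{9}$$

This is clear for large $k$, since $G(S)\le\sqrt M\,d_k$. We use downward induction: assume (9) for all indices greater than $k$.

Starting from $S_k=S$, we construct sets $S_k\supset S_{k+1}\supset\cdots$, with $S_j$ contained in a ball of radius $d_j$. Given $S_j$, let $D_1=S_j$. As long as $D_l\ne\emptyset$, choose $t_l\in D_l$ to maximize $G(D_l\cap B(t,d_{j+2}))$ over $t\in D_l$, and put

$$H_l=D_l\cap B(t_l,d_{j+2}),\qquad Q_l=D_l\cap B(t_l,d_{j+1}),\qquad D_{l+1}=D_l\setminus Q_l.$$

The $Q_l$ partition $S_j$. By (6), there is an index $m_j$ such that $S_{j+1}:=Q_{m_j}$ satisfies

$$G(S_j)\le G(S_{j+1})+s_j,\qquad s_j:=4d_j\sqrt{\log(m_j+1)}.\tag{10}$$

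The points $t_1,\dots,t_{m_j}$ chosen at stage $j$ have mutual distances at least $d_{j+1}$. The set $S_{j+2}$ is contained in $S_{j+1}\cap B(t,d_{j+2})$ for some $t\in S_{j+1}$, and $S_{j+1}\subset D_l$ whenever $l\le m_j$. By the choice of $t_l$, the sets $H_l$ of stage $j$ therefore satisfy

$$G(H_l)\ge G(S_{j+2})\qquad(l\le m_j).\tag{11}$$

Since $S$ is finite, $S_j$ is eventually a single point, and from then on $s_{j+1}=s_j/r$. Let $j\ge k$ be the first index for which $s_{j+1}\le2s_j$. Then

$$s_k+\dots+s_j+s_{j+1}\le4s_j.$$

From (10) and (11) we get $G(H_l)\ge G(S)-4s_j$ for all $l\le m_j$.

Now let $H=\frac12(H_l+H_{l'})$, with $l,l'\le m_j$. This is a finite set in a ball of radius $d_{j+2}$, and $G(H)\ge G(S)-4s_j$ by (5). The induction hypothesis gives

$$C_1F(H)\ge G(S)-4s_j-32d_{j+2}-\eta.$$

Proposition 1, with $\alpha=d_{j+1}$, then yields

$$C_1F(S)\ge16d_j\sqrt{\log m_j}+G(S)-4s_j-32d_{j+2}-\eta.$$

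We have $4s_j\le16d_j(\sqrt{\log m_j}+1)$ and $16d_j+32d_{j+2}\le32d_k$. This proves (9).

Letting $\eta\to0$ and choosing $k$ suitably, we obtain $G(S)\le C_1F(S)+32r\operatorname{diam}S$. Finally, Proposition 1 with $m=2$, applied to two singletons realizing the diameter, shows that $\operatorname{diam}S\le CF(S)$. ∎

## 3. The random choice procedure

Let $(\varepsilon_i)$ be independent random signs. The comparison theorem for Rademacher processes and the domination of Rademacher averages by Gaussian ones [5, Chapter 4] show that, for linear functionals $\varphi_i$ on $X$,

$$E\sup_{x\in B_X}\Big|\sum\varepsilon_i|\varphi_i(x)|\Big|\le3\,W\Big(\sum\varphi_i^2\Big).\tag{12}$$

Also, $q\le\Theta q'$ implies $W(q)\le\sqrt\Theta\,W(q')$, as one sees by adding an independent Gaussian functional.

We need a matrix estimate. For independent positive semidefinite random $n\times n$ matrices $Y_i$ and $\theta>0$,

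$$E\Big\|\sum Y_i\Big\|\le\frac{\log n}\theta+\Big\|\sum E\big(e^{\theta\|Y_i\|}Y_i\big)\Big\|.\tag{13}$$

This follows from the bound $E\|\sum Y_i\|\le\theta^{-1}\log\operatorname{tr}\exp\big(\sum\log Ee^{\theta Y_i}\big)$ of [15, Theorem 3.6.1], because

$$\log Ee^{\theta Y}\preceq Ee^{\theta Y}-I\preceq\theta E\big(e^{\theta\|Y\|}Y\big).$$

For a density $\rho$, write $q_\rho(x)=\int x^2/\rho\,d\mu$, with $0/0=0$. By Cauchy–Schwarz, $q_\rho(x)\ge\|x\|_1^2$. The next lemma adapts the determinant argument of Lewis [6] so that the density stays above a prescribed function.

**Lemma 2.** *For every density $\rho_0$ there is a density $\rho\ge\rho_0/3$ such that, for almost every $t$ and all $x\in X$,*

$$x(t)^2\le3n\,\rho(t)^2q_\rho(x).$$

*Proof.* Identify $X$ with $\mathbb R^n$ and write $x(t)=\langle u(t),x\rangle$. For a positive definite matrix $B$, let $|u|_B=\langle Bu,u\rangle^{1/2}$ and

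$$\Phi(B)=\frac1n\log\det B-\int\!\!\int_0^{|u(t)|_B}\frac{2s\,ds}{\rho_0(t)+s}\,d\mu(t).$$

The inner integral lies between $|u|_B-\rho_0$ and $2|u|_B$. Also, $\int|u|_B\,d\mu$ is at least a positive multiple of $\|B\|^{1/2}$, with a factor depending on $X$. Hence $\Phi$ attains its maximum at some positive definite $B$.

Put $\phi=\rho_0+|u|_B$. Differentiation in a symmetric direction $D$ gives

$$\frac1n\operatorname{tr}(B^{-1}D)=\int\frac{\langle Du,u\rangle}\phi\,d\mu.$$

Taking $D=B$ gives $1=\int|u|_B^2/\phi\ge\int(|u|_B-\rho_0)$, so $1\le\int\phi\le3$. Taking $D=x\otimes x$ gives

$$x(t)^2\le|u(t)|_B^2\,\langle B^{-1}x,x\rangle\le n\,\phi(t)^2\int x^2/\phi\,d\mu.$$

The density $\rho=\phi/\int\phi$ has the required properties. ∎

In Talagrand's procedure, each coordinate of a subspace of $\ell_1^N$ is deleted or doubled according to a random sign. Proposition 1 of [13] bounds the resulting error from above by a Gaussian width. Here is a bound in the other direction.

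**Proposition 2.** *Let $X\subset\ell_1^N$ have dimension $n\ge2$, and let $b=E\sup_{x\in B_X}\big|\sum_{i\le N}\varepsilon_i|x_i|\big|$. Then*

$$w(X)\le Cb\sqrt{N+n\log n}.$$

*Proof.* Apply Lemma 2 with counting measure and $\rho_0=1/N$. Let $M\ge3N$, to be chosen below, and put $k_i=\lceil M\rho_i\rceil$. Since $M\rho_i\ge1$, we have $M\rho_i\le k_i\le2M\rho_i$.

Replace each coordinate $x_i$ by $k_i$ coordinates equal to $x_i/k_i$. This gives an isometric copy $Y\subset\ell_1^{M'}$ of $X$, with $M'\le2M$. If $y\in Y$ corresponds to $x$, then $\|y\|_2^2\ge q_\rho(x)/2M$, so Lemma 2 gives

$$y_j^2\le\lambda\|y\|_2^2,\qquad\lambda=6n/M.$$

Averages of independent signs are symmetric and bounded by $1$. By the contraction principle, the splitting therefore does not increase $b$.

Put $H=E\sup_{y\in B_Y}\sum g_jy_j$. Since $\|y\|_1^2\le M'\|y\|_2^2$, we have $w(X)\le\sqrt{2M}\,H$. Apply Theorem 2 to $B_Y$ and truncate the Gaussian variables at a level $\tau$. Using the contraction principle again,

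$$H\le C\tau b+C\,E\sup_{y\in B_Y}\Big|\sum_jg_j1_{\{|g_j|>\tau\}}|y_j|\Big|.\tag{14}$$

Let $\xi_j=g_j^21_{\{|g_j|>\tau\}}$, and let $v_j$ be the orthogonal projection of the $j$th unit vector onto $Y$. Then $\sum v_j\otimes v_j=I_Y$ and $\|v_j\|_2^2\le\lambda$. For $y\in Y$,

$$\sum\xi_jy_j^2\le\Theta\|y\|_2^2,\qquad\Theta=\Big\|\sum\xi_j\,v_j\otimes v_j\Big\|.$$

Conditioning on the $|g_j|$ and using (12), we bound the last expectation in (14) by $3HE\sqrt\Theta$. By (13), with $\theta=1/(4\lambda)$,

$$E\Theta\le\frac{24\,n\log n}M+E\big(\xi_1e^{\xi_1/4}\big).$$

The last term tends to $0$ as $\tau\to\infty$. We can thus choose a universal $\tau$, and $M\le C(N+n\log n)$, so that the second term on the right of (14) is at most $H/2$. Then $H\le Cb$, and the proposition follows. ∎

## 4. Proof of Theorem 1 and the Corollary

*The upper bound.* Let $q$ be a quadratic form with $q(x)\ge\|x\|_1^2$. For any finite family in $X$,

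$$\Big\|\Big(\sum x_j^2\Big)^{1/2}\Big\|_1=\sqrt{\frac\pi2}\,E\Big\|\sum g_jx_j\Big\|_1\le\sqrt{\frac\pi2}\Big(\sum q(x_j)\Big)^{1/2}.$$

By Maurey's factorization theorem [7], this inequality implies that some density $\rho_0$ satisfies $q_{\rho_0}\le\frac\pi2q$. Consequently

$$w(X)\asymp\inf_\rho W(q_\rho).\tag{15}$$

Choose $\rho_0$ with $W(q_{\rho_0})\le Cw(X)$, and let $\rho$ be given by Lemma 2. Since $q_\rho\le3q_{\rho_0}$, we still have $W(q_\rho)\le Cw(X)$.

In the Euclidean space $(X,q_\rho)$, write $x(t_i)/\rho(t_i)=\langle v_i,x\rangle$. The $v_i$ are independent, $Ev_i\otimes v_i=I$, and $\|v_i\|^2\le3n$. By (13) with $\theta=1/(3n)$, the variable $\Theta=\|\sum v_i\otimes v_i\|$ satisfies

$$E\Theta\le3n\log n+eN.$$

Symmetrization and (12) give

$$EA_N\le\frac6N\,W(q_\rho)\,E\sqrt\Theta\le C\,w(X)\frac{\sqrt{N+n\log n}}N.$$

Markov's inequality now proves the upper bound in (4).

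*The lower bound.* Suppose that some density satisfies $P(A_N>\varepsilon)\le0.01$. The functions

$$U_i(x)=\frac{|x(t_i)|}{\rho(t_i)}-\|x\|_1$$

are independent and identically distributed elements of $C(B_X)$. For such variables, Montgomery-Smith [9] proved that

$$P\Big(\Big\|\sum_{i\le k}U_i\Big\|>10s\Big)\le3P\Big(\Big\|\sum_{i\le N}U_i\Big\|>s\Big)\qquad(k\le N).$$

Condition on the signs $\varepsilon_i$, and apply this separately to the indices with positive and with negative sign. We find that $\|\sum\varepsilon_iU_i\|\le20\varepsilon N$ with probability at least $0.94$.

We may therefore fix $t_1,\dots,t_N$ for which $A_N\le\varepsilon$, and for which this inequality holds with probability at least $0.93$ over the signs. The mean of the norm of a Rademacher sum is at most a universal multiple of its median [5, Theorem 4.7]. Thus

$$E\Big\|\sum\varepsilon_iU_i\Big\|\le C\varepsilon N.\tag{16}$$

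Let $Y\subset\ell_1^N$ be the image of $X$ under $x\mapsto y=\big(x(t_i)/(N\rho(t_i))\big)_{i\le N}$. Then $\frac12\|x\|_1\le\|y\|_1\le\frac32\|x\|_1$, so $d(X,Y)\le3$. By (16),

$$E\sup_{y\in B_Y}\Big|\sum\varepsilon_i|y_i|\Big|\le C\varepsilon+2N^{-1/2}.\tag{17}$$

To remove the last term, take orthonormal vectors $y',y''\in Y$. The average over $\theta\in[0,2\pi]$ of $\|y'\cos\theta+y''\sin\theta\|_1$ is

$$\frac2\pi\sum_i\big(y_i'^2+y_i''^2\big)^{1/2}\le\frac2\pi\sqrt{2N}<0.91\sqrt N.$$

So there is an $x\in X$ of norm one whose image satisfies $\|y\|_1\le0.91\sqrt N\|y\|_2$. The squared Euclidean distance from $|y|$ to the constant vectors is then

$$\|y\|_2^2-\|y\|_1^2/N\ge c/N.$$

Since $U_i(x)/N=|y_i|-1/N$, Khintchine's inequality and (16) give $N^{-1/2}\le C\varepsilon$.

The left side of (17) is therefore at most $C\varepsilon$. By Proposition 2,

$$w(X)\le3w(Y)\le C\varepsilon\sqrt{N+n\log n},$$

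which is the lower bound in (4). The last assertion of Theorem 1 follows from (4) and (3). ∎

*Proof of the Corollary.* By Theorem 1, it suffices to show that the maximum of $w(Y)^2/\dim Y$ is of order $K(X)^2$. The upper estimate follows from (3), since $K(Y)\le K(X)$. The lower estimate combines known results on type.

Let $\tau_j$ be the least constant such that

$$\Big(E\Big\|\sum_{i\le j}\varepsilon_ix_i\Big\|^2\Big)^{1/2}\le\tau_j\Big(\sum_{i\le j}\|x_i\|^2\Big)^{1/2}\qquad(x_i\in X).$$

This sequence is nondecreasing, bounded and submultiplicative [8], and $1\le\tau_j\le\sqrt j$. Let $m\ge4$ be the first index with $\tau_m\le\frac12\sqrt m$, and put $\gamma=1/\log_2m$. If $m^a\le j<m^{a+1}$, then

$$\tau_j\le\tau_m^a\,\tau_{\lceil j/m^a\rceil}\le2^{-a}\sqrt{2j}\le3j^{1/2-\gamma}.$$

Define $p$ by $1/p=1-\gamma/2$. Arrange a finite family $(x_i)$ by decreasing norm and divide it into dyadic blocks. Hölder's inequality gives

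$$\Big(E\Big\|\sum\varepsilon_ix_i\Big\|^2\Big)^{1/2}\le3\sum_{a\ge0}2^{-a\gamma/2}\,2^{a/p}\|x_{2^a}\|\le12\Big(\sum\|x_i\|^p\Big)^{1/p}.$$

Thus the type $p$ constant satisfies $T_p(X)\le12$. For subspaces of $L_1$ one has $K(X)^2\le C\log(T_p(X)+1)/(p-1)$; see [1] and [13, §1]. Hence $K(X)^2\le C\log m$.

By the minimality of $m$, there are $j=m-1$ vectors with $\sum\|x_i\|^2=j$ and $(E\|\sum\varepsilon_ix_i\|^2)^{1/2}>j/2$. Those of norm greater than $8$ have total norm at most $j/8$, and we replace them by $0$. By Kahane's inequality we still have $E\|\sum\varepsilon_ix_i\|\ge cj$.

Elton's theorem [4] states that, for uniformly bounded vectors with this property, a subfamily of proportional size is uniformly equivalent to the unit basis of $\ell_1$. So $X$ contains a subspace $Y$ with $d(Y,\ell_1^k)\le C$ and $k\ge cm$.

Any density on $k$ points gives mass at most $2/k$ to at least half of them. By (15),

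$$w(\ell_1^k)\ge c\inf_\rho E\max_{i\le k}|g_i|\rho_i^{-1/2}\ge c\sqrt{k\log(k+1)}.$$

Therefore $w(Y)^2/k\ge c\log m\ge cK(X)^2$. If $k=1$, then $m$ is bounded, and we use $Y=X$ and (3) instead. ∎

## 5. Further comments

**Finding the density.** For $X\subset\ell_1^M$, put $a_i=\rho_i^{-1/2}$. Then $W(q_\rho)=E\sup_{x\in B_X}\sum a_ig_ix_i$ is a convex function of $a$, and the constraint $\sum a_i^{-2}\le1$ is convex on the positive orthant. So (15) is a convex minimization problem. Applying Lemma 2 to its solution gives a density that achieves the upper bound in (4).

The Lewis density alone need not do so. Let $X=\ell_2^n\oplus_1\ell_1^m$ with $m=\lfloor\sqrt n\rfloor$, the second summand being carried by $m$ atoms. Then

$$w(X)\le\sqrt2\,\big(w(\ell_2^n)+w(\ell_1^m)\big)\le C\sqrt n.$$

For $\varepsilon\le c(\log n)^{-1/2}$, therefore, $Cn\varepsilon^{-2}$ points suffice. The Lewis density gives each atom mass $1/(n+m)$, and keeping all $m$ binomial counts within $1\pm\varepsilon$ of their means requires $c\,\varepsilon^{-2}n\log n$ points. Since $K(X)\asymp(\log n)^{1/2}$ here, the example also shows that the Corollary needs the maximum over subspaces.

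**Other convex classes.** Theorem 2 also applies to infinite-dimensional classes and to a prescribed sampling law $P$. Let $\mathcal C$ be a convex symmetric class of functions in the unit ball of $L_1(P)$, for which the suprema below are measurable. Put

$$\Delta_N=E\sup_{f\in\mathcal C}\Big|\frac1N\sum_{i\le N}|f(t_i)|-\|f\|_1\Big|,\qquad\Lambda_N=E\sup_{f\in\mathcal C}\frac1N\sum_{i\le N}\varepsilon_if(t_i).$$

The classical inequality is $\Delta_N\le4\Lambda_N$. It gives the correct polynomial rate for every such class.

**Proposition 3.** *For $0<\alpha\le\frac12$,*

$$\sup_NN^\alpha\Lambda_N\le C\big(1+\sup_NN^\alpha\Delta_N\big).$$

*Proof.* Assume that $D=\sup_NN^\alpha\Delta_N$ is finite. Desymmetrization gives

$$E\sup_f\Big|\sum_{i\le k}\varepsilon_i|f(t_i)|\Big|\le2k\Delta_k+\sqrt k\le(2D+1)k^{1-\alpha}.$$

Replace the signs in $\Lambda_N$ by Gaussian variables, and apply Theorem 2 conditionally on the $t_i$. As in the usual multiplier inequality, write $|g_i|=\int_0^\infty1_{\{|g_i|>s\}}\,ds$. By Jensen's inequality,

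$$N\Lambda_N\le C\,E\sup_f\sum_{i\le N}g_i|f(t_i)|\le C(D+1)\int_0^\infty\big(NP(|g_1|>s)\big)^{1-\alpha}ds\le C(D+1)N^{1-\alpha}.\qquad∎$$

**What is not settled.** Theorem 1 does not determine $R(X,\varepsilon)$ when $w(X)^2\varepsilon^{-2}$ is small compared with $n\log n$. That case includes fixed $\varepsilon$ and bounded $K(X)$. The restriction enters when we pass between signs and Gaussian variables and control the resulting covariance matrices. We have not proved Theorem 2 with signs in place of Gaussian variables. Such a version would give $\Lambda_N\le C(\Delta_N+N^{-1/2})$ for each individual $N$, and so a two-sided estimate in the remaining range as well.
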